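# Strategic Inference with a Single Gaussian Sample: A Semicircle Law at Large Capture Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the private sampling game of Miehling, Dong, Langbort, and Başar, an attacker sees one sample of a target's reward and then plays against a defender who knows the reward distribution but not the sample. A high capture cost pushes the attacker to randomize. We ask what happens when the sample is real-valued, so that its noise can do the randomizing. For a Gaussian prior and a Gaussian sample, we show that the equilibrium is unique and pure at every capture cost $c$. As $c\to\infty$ with the other parameters fixed, the number of points at which each player switches targets is asymptotic to an explicit multiple of $c^2$, and the rescaled switching points follow Wigner's semicircle law. In the same limit we determine the exponentially small value of the sample up to a polynomial factor. Consequently, for large $c$, one private sample is worth more than three public ones.

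## I. INTRODUCTION

An intruder who probes a system obtains two things from one measurement. The first is evidence about the value of a target. The second is a secret, since even a defender who knows the system perfectly does not know the measurement error. Acting on the evidence makes the intruder predictable, while acting on the error makes it hard to catch. The intruder cannot separate the two.

Miehling, Dong, Langbort, and Başar [1] introduced a game with this information structure. They treat a Bernoulli sample, find three types of pure equilibria, and report that these disappear once the capture cost is large. A footnote mentions that the model also accommodates Gaussian distributions.

A Gaussian sample has infinitely many digits, and the attacker could use the later ones in place of a coin. This suggests a question. *When capture is very costly, how does the attacker use the noise in its own sample, and how much is the privacy of that noise worth?* We answer both parts for the Gaussian game.

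### A. Background & Related Work

Replacing randomization by private information is known as *purification*. Exact purification holds under independence assumptions [2], and approximate purification holds for suitably diffuse correlated types [3]. These results say that a pure strategy can do as well, or nearly as well, as a mixed one. They do not describe the optimal strategy.

Non-monotone equilibria are known to occur with correlated types. Karp, Lee, and Mason [4] find them in a global game with congestion. Liu, Vuong, and Xu [5, Example 1] give a Gaussian game whose only pure equilibrium is non-monotone. We know of no earlier asymptotic count, or limiting distribution, for the thresholds in such a game.

The argument that analyticity forces an optimizer to have finite structure goes back to Karlin [6] and Smith [7]. For Smith's amplitude-constrained Gaussian channel, the growth of the optimal support and its limiting density were determined recently [8], [9]. These are the closest counting results. They concern a different optimization problem, in which the exponent is $4/3$ and the density is not a semicircle.

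Our tools are classical: Mehler's formula and Gaussian quadrature [10], [11], weighted potential theory [12], and a Christoffel function estimate [13]. Our lower bound on the number of switches follows the Sturm–Hurwitz principle that a function without low frequencies must oscillate (see [14]). The upper bound adapts the maximum principle argument behind Jentzsch–Szegő theorems [15].

### B. Contribution

For the Gaussian game with large capture cost, we determine the asymptotic number and distribution of both players' switching points (Theorem 2). We also determine the value of the sample, whose exponent has a second term involving the first zero of the Airy function (Theorem 1). Corollary 1 compares private and public samples. It shows that, on the exponential scale, an attacker restricted to nondecreasing strategies gains nothing from privacy.

## II. THE GAME MODEL

An attacker (A) and a defender (D) each choose one of two targets. Target $a$ has mean reward $pR$ and target $b$ has known reward $\gamma R$, where $R>0$. The defender knows $p$, and the attacker sees only a sample $\theta$. It is common knowledge that
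$$p\sim\mathcal N(\mu,\tau^2),\qquad \theta\mid p\sim\mathcal N(p,\nu^2),\qquad \tau,\nu>0 .$$
The players move simultaneously, and the attacker pays $c>0$ if they choose the same target. The game is zero-sum. We write
$$\eta=\frac{\nu}{\sqrt{\tau^2+\nu^2}},\qquad \rho=\sqrt{1-\eta^2},$$
so that $\rho$ is the correlation between the two types.

### A. Subjective Payoffs & Costs

Table I lists the defender's costs. The attacker's subjective payoffs are obtained by replacing $p$ with $\mathbb E[p\mid\theta]$.

**TABLE I:** Expected payment from D to A, given $p$.

| | D picks $a$ | D picks $b$ |
|---|---|---|
| A picks $a$ | $pR-c$ | $pR$ |
| A picks $b$ | $\gamma R$ | $\gamma R-c$ |

### B. Best Response Functions

Strategies are measurable functions $q(\theta),y(p)\in[-1,1]$, identified when equal almost everywhere. The attacker picks $a$ with probability $(1+q)/2$, and the defender does so with probability $(1+y)/2$. A strategy is *pure* if it takes only the values $\pm1$. Let $\ell=R(p-\gamma)/c$.

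**Lemma 1.** *The attacker's expected payoff is*
$$\frac{R(\mu+\gamma)-c}{2}+\frac c2\,J(q,y),\qquad J(q,y)=\mathbb E\big[q\,(\ell-y)\big].$$
*The best responses are characterized by*
$$q=\operatorname{sgn}\mathbb E[\ell-y\mid\theta],\qquad y=\operatorname{sgn}\mathbb E[q\mid p]\tag{1}$$
*wherever these conditional expectations are nonzero.*

*Proof:* See Appendix A.

Let $V$ be the value of $J$, and let $G=G(c)=cV/2$. Without a sample, $q$ is constant and the value of $J$ is $(|\mathbb E\ell|-1)_+$, which is zero for $c\ge R|\mu-\gamma|$. For such $c$, therefore, $G$ is the *value of the private sample*.

## III. PURE STRATEGY EQUILIBRIA

**Lemma 2.** *For every $c>0$ the game has exactly one saddle-point equilibrium. It is pure. The attacker switches targets at finitely many points $\theta_1<\dots<\theta_{N_A}$, the defender switches at finitely many points $p_1<\dots<p_{N_D}$, and $N_D\le N_A$.*

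*Proof:* See Appendix B.

All limits below are taken as $c\to\infty$ with $R,\mu,\gamma,\tau,\nu$ fixed. Define
$$N=\frac{(c-R|\mu-\gamma|)^2}{2\eta R^2\tau^2}.$$
Let $-\alpha=-2.3381\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$.

**Theorem 1.** *As $c\to\infty$,*
$$\log G=-\operatorname{artanh}(\eta)\,\big(N+\alpha(4N)^{1/3}\big)+O(\log N).$$

*Proof:* See Appendix D.

**Theorem 2.** *As $c\to\infty$,*
$$N_A\sim N_D\sim\frac{c^2}{2\eta R^2\tau^2}.$$
*The empirical distribution of the points $\rho R(\theta_i-\mu)/c$, and that of the points $R(p_i-\mu)/c$, both converge weakly to the semicircle law*
$$d\omega(t)=\frac2\pi\sqrt{1-t^2}\,dt,\qquad -1\le t\le1 .$$

*Proof:* See Appendix E.

We compare $G$ with two benchmarks. Let $G_n^{\rm pub}$ be the corresponding value when the private sample is replaced by $n$ conditionally independent samples that both players see. Let $G^{\rm mon}$ be the value of one private sample when the attacker must use a nondecreasing, possibly mixed, strategy. For each of these quantities, define the decay rate
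$$\mathcal R(G)=\lim_{c\to\infty}-\frac{2R^2\tau^2}{c^2}\log G .$$

**Corollary 1.** *For each fixed $n\ge1$,*
$$\mathcal R(G)=\frac{\operatorname{artanh}\eta}{\eta}=1+\frac{\eta^2}3+\frac{\eta^4}5+\cdots,$$
$$\mathcal R(G_n^{\rm pub})=1+\frac{\eta^2}{n}+\frac{\eta^4}{n}+\cdots,\qquad \mathcal R(G^{\rm mon})=\mathcal R(G_1^{\rm pub}).$$
*In particular, $G/G_3^{\rm pub}\to\infty$ at every noise level, whereas $G/G_4^{\rm pub}\to0$ if $\eta$ is small enough.*

*Proof:* See Appendix F.

### A. Equilibrium Discussion

We first describe the strategies. In the Bernoulli game, a large capture cost leads to mixing. In the Gaussian game it leads to oscillation. Each player divides its type space into intervals of typical length of order $1/c$ and alternates between the targets. These intervals are far shorter than the sampling error $\nu$, so the attack looks almost like a fair coin toss to the defender. By uniqueness, however, any strategy that really tosses a coin on a set of positive probability guarantees strictly less.

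The defender's semicircle asymptotically fills the range $R|p-\gamma|\le c$, in which neither target is dominant for a fully informed attacker. The attacker's semicircle ends where its estimated advantage $R|\mathbb E[p\mid\theta]-\gamma|$ reaches about $\rho c$. With a public sample, it would keep mixing until that advantage reached $c$.

We next describe the value. The defender can respond only to the smoothed strategy $\mathbb E[q\mid p]$. The attacker profits by concentrating this function, weighted by the prior, on states where the reward gap exceeds $c$. Doing so takes about $N$ Hermite modes, and smoothing damps each successive mode by a further factor $e^{-\operatorname{artanh}\eta}$. This is why the same $N$ appears in both theorems.

For example, if $\nu=\tau$, then $\mathcal R(G)=\sqrt2\log(1+\sqrt2)\approx1.246$ and $\mathcal R(G_n^{\rm pub})=1+1/n$. For large $c$, one private sample then lies between four and five public ones. The number of public samples needed to match its rate tends to infinity as $\eta\to1$.

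## IV. CONCLUDING REMARKS

With a Gaussian sample, the private sampling game always has a pure equilibrium. At large capture costs its thresholds follow the semicircle law, and the non-monotonicity accounts for the whole improvement in decay rate that privacy provides.

The limit theorems concern a regime in which the sample's value is very small, and they rely on the Gaussian tails of the prior. We do not treat other priors, or vanishing noise at fixed $c$. We also leave open whether $N_A$ has the same Airy correction as the exponent in Theorem 1.

## APPENDIX: PROOFS

Norms and inner products are taken with respect to Lebesgue measure on $\mathbb R$. Constants $C$ do not depend on $c$ and may change from line to line.

### A. Proof of Lemma 1

Given the types, the players choose the same target with probability $(1+qy)/2$. The attacker's conditional payoff is therefore
$$\gamma R+R(p-\gamma)\frac{1+q}2-c\,\frac{1+qy}2=\frac{R(p+\gamma)-c}2+\frac c2\,q(\ell-y).$$
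Taking expectations gives the formula. Conditioning on $\theta$, or on $p$, gives (1). ∎

### B. Proof of Lemma 2

From now on we use the coordinates and constants
$$x=\frac{\theta-\mu}{\sqrt{\eta(\tau^2+\nu^2)}},\quad z=\frac{p-\mu}{\tau\sqrt\eta},\quad \beta=\frac{\gamma-\mu}{\tau\sqrt\eta},\quad L=\frac{c}{R\tau\sqrt\eta}-|\beta| .$$
Then $N=L^2/2$ and $\ell(z)=(z-\beta)/(L+|\beta|)$. The joint density of $(x,z)$ is the symmetric kernel
$$K(x,z)=\frac1{2\pi}\exp\Big(-\frac{x^2-2\rho xz+z^2}{2\eta}\Big).$$
Each marginal is $\mathcal N(0,1/\eta)$, and $z\mid x\sim\mathcal N(\rho x,\eta)$. We write $K$ also for the integral operator, so that
$$J(q,y)=\langle q,K(\ell-y)\rangle=\langle Kq,\ell-y\rangle .$$
If $w$ has at most linear growth, then $Kw$ is integrable and extends to an entire function.

Both strategy sets are convex and weak-* compact in $L^\infty$. The function $J$ is affine and weak-* continuous in each argument. By the minimax theorem [16], a saddle point $(q,y)$ exists.

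Since $\mathbb E[\ell\mid x]=\ell(\rho x)$, the function $K(\ell-y)$ has the sign of $\ell(\rho x)$ whenever $|\ell(\rho x)|>1$. Its real zeros therefore satisfy
$$|x|\le (L+2|\beta|)/\rho,\tag{2}$$
and there are finitely many of them. By (1), $q=\operatorname{sgn}K(\ell-y)$ is the only best response to $y$.

It follows that $\mathbb E[q\mid z]\to\pm1$ as $z\to\pm\infty$. Thus $Kq$ also has finitely many real zeros, and $y=\operatorname{sgn}Kq$ is the only best response to $q$. Saddle points of a zero-sum game are interchangeable, so the saddle point is unique.

Finally, the derivative of $\mathbb E[q\mid z]$ is a Gaussian times a nontrivial linear combination of $N_A$ distinct real exponentials. It has at most $N_A-1$ real zeros. Rolle's theorem gives $N_D\le N_A$. ∎

### C. Estimates for Hermite Functions

Let $h_0,h_1,\dots$ be the orthonormal Hermite functions. The span $\mathcal H_n$ of $h_0,\dots,h_n$ consists of the functions $Q(x)e^{-x^2/2}$ with $Q$ a real polynomial of degree at most $n$. We have
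$$\|h_j\|_\infty\le1,\qquad \|(1+|x|)h_j\|_1\le C\|(1+x^2)h_j\|_2\le C(1+j).\tag{3}$$
The first bound is standard [17, §18.14]. The second follows from Cauchy–Schwarz and the three-term recurrence.

Put $r=\sqrt{(1-\eta)/(1+\eta)}$. Then $\log(1/r)=\operatorname{artanh}\eta$ and $(r+r^{-1})/2=1/\rho$. Mehler's formula reads
$$K(x,z)=\kappa\sum_{j\ge0}r^jh_j(x)h_j(z),\qquad \kappa=\sqrt{\frac{1-r^2}{4\pi}}.\tag{4}$$
By (3), it can be integrated term by term against any $w$ of at most linear growth.

Each Hermite coefficient of $f\in\mathcal H_n$ is at most $\|f\|_1$ in absolute value. Hence
$$\|f\|_\infty\le(n+1)\|f\|_1,\qquad \|K^{-1}f\|_\infty\le Cr^{-n}\|f\|_1,\tag{5}$$
and
$$|\langle w,f\rangle|=|\langle Kw,K^{-1}f\rangle|\le Cr^{-n}\|Kw\|_1\|f\|_1.\tag{6}$$

For $\zeta\in\mathbb C$, let $g(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity. Let
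$$\Gamma(\zeta)=\int\log|\zeta-t|\,d\omega(t)-\operatorname{Re}\zeta^2+\tfrac12+\log2 .$$
This function is continuous and vanishes on $[-1,1]$. For real $\zeta$ with $|\zeta|>1$ it equals $-2\int_1^{|\zeta|}\sqrt{t^2-1}\,dt$.

For $M>0$ and $f\in\mathcal H_n$ we have the weighted Bernstein–Walsh inequality (cf. [12])
$$|f(\sqrt{2M}\,\zeta)|\le\|f\|_\infty\, e^{M\Gamma(\zeta)+(n-M)g(\zeta)}.\tag{7}$$
Indeed, $\log|f(\sqrt{2M}\zeta)|-M\Gamma-(n-M)g$ is subharmonic off $[-1,1]$, bounded above at infinity, and at most $\log\|f\|_\infty$ on $[-1,1]$.

By (5) and (7), for fixed $\varepsilon>0$ and $d\ge0$ there is $\delta>0$ such that, for all large $M$,
$$\int_{|x|>(1+\varepsilon)\sqrt{2M}}(1+|x|)^d|f|\,dx\le e^{-\delta M}\|f\|_1\qquad(f\in\mathcal H_n,\ n\le M).\tag{8}$$

### D. Proof of Theorem 1

Let $\phi$ be the standard normal density and $P_m$ its orthonormal polynomials. Let $\lambda_m$ be the largest zero of $P_m$, and put $\Sigma_m=\sum_{j<m}P_j^2$. We use the identities
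$$zP_m=\sqrt{m+1}\,P_{m+1}+\sqrt m\,P_{m-1},\qquad P_m'=\sqrt m\,P_{m-1},$$
and the following published facts.

- **(F1)** For real $t$, the polynomial $P_m-tP_{m-1}$ has $m$ simple real zeros $\xi$, and $\int Q\phi=\sum_\xi Q(\xi)/\Sigma_m(\xi)$ whenever $\deg Q\le2m-2$ [11].
- **(F2)** There is an absolute constant $C$ with $\phi(z)\Sigma_m(z)\ge C^{-1}\sqrt{m-z^2/4}$ for $|z|\le2\sqrt m$ [13, Theorem 1.1].
- **(F3)** $\lambda_m=2\sqrt m-\alpha m^{-1/6}+O(m^{-1/2})$ [17, §18.16].

Gershgorin's theorem, applied to the Jacobi matrix of the recurrence, also gives $\lambda_{m+1}\le2\sqrt m$.

Part (i) of the next lemma is Chebyshev's classical construction. Part (ii) shows that allowing $f$ to change sign gains at most a bounded number of degrees.

**Lemma 3.**

*(i) There is a nonzero $f\ge0$ in $\mathcal H_{2m-2}$ with $\int zf=\lambda_m\|f\|_1$.*

*(ii) There is an absolute constant $d$ such that, for all large $m$ and all $f\in\mathcal H_{2m-d}$,*
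$$\Big|\int zf\,dz\Big|\le\Big(\lambda_{m+1}+\frac1m\Big)\|f\|_1 .$$

*Proof.* For (i), take $f=(P_m/(z-\lambda_m))^2\phi$. Orthogonality gives $\int(z-\lambda_m)f=0$.

For (ii), let $T=P_m/P_{m-1}$. The Christoffel–Darboux formula and the identities above give
$$\Sigma_m=\sqrt m\,P_{m-1}^2T'=P_{m-1}^2\big(m+mT^2-\sqrt m\,zT\big).\tag{9}$$
In particular, $T$ increases from $-\infty$ to $\infty$ on each of its $m$ branches. Average (F1) over $|t|\le1/2$ and substitute $t=T(z)$ on each branch. This gives
$$\int f=\int f\psi\quad(f\in\mathcal H_{2m-2}),\qquad \psi=\frac{\mathbb I\{|T|\le1/2\}}{\sqrt m\,P_{m-1}^2\phi}.\tag{10}$$

The function $T$ is odd. The point $\lambda_{m+1}$ lies on its last branch, and the recurrence gives $T(\lambda_{m+1})=\sqrt m/\lambda_{m+1}\ge1/2$. So, with $v=z/\lambda_{m+1}$, the even function $\psi$ vanishes for $|v|>1$.

Where $\psi\ne0$, (9) gives $\Sigma_m\le3mP_{m-1}^2$. By (F2) there is an absolute constant $C_0$ with
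$$0\le\psi\le\frac{3\sqrt m}{\phi\Sigma_m}\le\frac{C_0}{\sqrt{1-v^2}}\qquad(|v|<1).$$

Fix an integer $k\ge C_0^2$ and define the odd polynomial
$$S(v)=v+\frac{v(1-v^{2k})}{2k}.$$
It satisfies $S(1)=1$ and $S'=(1+\frac1{2k})(1-v^{2k})$. Hence $|S|\le1$ on $|v|\le1+\varepsilon$ for some fixed $\varepsilon>0$.

For $0\le v<1$ we have
$$1-v^{2k}\le\min\{1,k(1-v^2)\}\le\sqrt{k(1-v^2)},$$
so that $0\le(S-v)\psi\le1/2$, while $0\le S\le1$. The odd function $Y=S-(S-v)\psi$ therefore satisfies $|Y|\le1$ for $|v|\le1+\varepsilon$. Outside that range, $Y=S$.

Set $d=2k+3$. If $f\in\mathcal H_{2m-d}$, then $(S-v)f\in\mathcal H_{2m-2}$, and (10) yields $\int vf=\int Yf$. Apply (8) with $M=2m$ and $\varepsilon/2$, using $\lambda_{m+1}\sim2\sqrt m$. We obtain $|\int vf|\le(1+Ce^{-\delta m})\|f\|_1$. Multiplying by $\lambda_{m+1}$ proves (ii). ∎

Now put $N^*=N+\alpha(4N)^{1/3}$. By (F3), if $m=N^*/2+j$ with $j$ bounded, then
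$$\lambda_m=L+\frac{2j+O(1)}{L},$$
where for large $L$ the bound on $O(1)$ does not depend on $j$. We can therefore choose integers $m_\pm=N^*/2+O(1)$ with
$$\lambda_{m_+}\ge L+\frac1L,\qquad \lambda_{m_-+1}+\frac1{m_-}\le L .$$

*Lower bound.* Take $f$ from Lemma 3(i) with $m=m_+$. If $\beta>0$, replace $f(z)$ by $-f(-z)$. Then
$$\langle f,\ell\rangle=\frac{\lambda_{m_+}+|\beta|}{L+|\beta|}\|f\|_1\ge\Big(1+\frac1{CN}\Big)\|f\|_1 .$$
Let $q=K^{-1}f/\|K^{-1}f\|_\infty$. By (5), for every $y$,
$$J(q,y)\ge\frac{\langle f,\ell\rangle-\|f\|_1}{\|K^{-1}f\|_\infty}\ge\frac{r^{N^*}}{CN}.$$

*Upper bound.* Let $n=2m_--d$. Lemma 3(ii) gives $|\langle\ell,f\rangle|\le\|f\|_1$ on $\mathcal H_n$. By the Hahn–Banach theorem, there is $y$ with $\|y\|_\infty\le1$ such that $\ell-y$ is orthogonal to $\mathcal H_n$. Since $|\ell-y|\le2+|z|$ for $L\ge1$, (3) and (4) give, for every $q$,
$$J(q,y)\le\|K(\ell-y)\|_1\le C\sum_{j>n}(1+j)^2r^j\le CN^2r^{N^*}.$$

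Thus $\log V=N^*\log r+O(\log N)$. The same holds for $G=cV/2$. ∎

### E. Proof of Theorem 2

We first show that a function which $K$ nearly annihilates must change sign with at least semicircle density. We then show that the equilibrium has no room for more sign changes.

**Lemma 4.** *Let $I'$ be an open interval with closure in $(-1,1)$. Let $w=w_c$ be piecewise continuous functions with finitely many sign changes. Suppose that, for all large $c$,*
$$|w(x)|\le C(1+|x|),\qquad \|Kw\|_1\le r^{N-o(N)},\qquad |w|\ge w_0\ \text{ a.e. on }LI',$$
*where $w_0>0$ is fixed. Then $w$ has at least $(\omega(I')-o(1))N$ sign changes in $LI'$.*

*Proof.* Suppose that, along a sequence, there are at most $(\omega(I')-2\delta)N$ sign changes, with $\delta>0$. Choose a compact interval $I\subset I'$ with $\omega(I)\ge\omega(I')-\delta$. Let $\Pi$ be the monic polynomial with a simple zero at each sign change of $w(L\,\cdot)$ in $I'$. Then
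$$\deg\Pi\le(\omega(I)-\delta)N.\tag{11}$$

Starting from $I$, cut each component of $[-1,1]\setminus I$ into cells of $\omega$-mass $2/N$, discarding any incomplete cells at $\pm1$. Let $Q$ be monic with one zero for each cell, placed at the endpoint farther from $I$. Define
$$e(\zeta)=\frac2N\log|Q(\zeta)|-\int_{[-1,1]\setminus I}\log|\zeta-t|\,d\omega(t).$$

On $I$ we have $e\ge-C/N$, by the choice of endpoints. On $[-2,2]$ we have $e\le o(1)$ uniformly. To see this, replace the logarithm by $\max\{\log|\cdot|,-B\}$. The resulting Riemann sums converge uniformly, and the truncation changes the integral by $O(e^{-B})$ because $\omega$ has bounded density. Then let $B\to\infty$.

Next define
$$W(\zeta)=\frac1N\log|\Pi(\zeta)|-\int_I\log|\zeta-t|\,d\omega(t),\qquad W_*=\max_IW .$$
Let $g_I$ be the Green function of $\mathbb C\setminus I$ with pole at infinity. It is continuous, zero on $I$, and positive elsewhere. The function $W+\delta g_I$ is subharmonic off $I$, and by (11) it is bounded above at infinity. The maximum principle gives $W\le W_*-\delta g_I$.

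Define $f$ by
$$f(L\zeta)=\Pi(\zeta)Q(\zeta)^2e^{N(1/2+\log2-\zeta^2)}.$$
Since $2\deg Q\le(1-\omega(I))N$, we have $f\in\mathcal H_n$ with $n\le(1-\delta)N$. Moreover,
$$N^{-1}\log|f(L\zeta)|=W(\zeta)+\Gamma(\zeta)+e(\zeta).$$

Evaluating at a maximizer of $W$ on $I$ gives $\|f\|_\infty\ge e^{N(W_*-o(1))}$. On $[-2,2]\setminus I'$ we have $\Gamma\le0$, and $g_I$ is bounded below by a positive constant. So there $|f(L\zeta)|\le e^{-\delta'N}\|f\|_\infty$ for some fixed $\delta'>0$. Together with (5) and (8), this gives
$$\int_{\mathbb R\setminus LI'}(1+|x|)|f|\,dx=o(\|f\|_1).$$

The product $wf$ does not change sign on $LI'$. Hence $|\langle w,f\rangle|\ge(w_0-o(1))\|f\|_1$. But (6) gives $|\langle w,f\rangle|\le r^{\delta N-o(N)}\|f\|_1$, a contradiction. ∎

Let $(q,y)$ be the equilibrium, and put $u=\ell-y$.

**Step 1: Lower bounds.** By Theorem 1, $\|Ku\|_1=V=r^{N+o(N)}$.

To bound $Kq$, note that
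$$G(c)=\tfrac12\big(R\,\mathbb E[(p-\gamma)q]-c\|Kq\|_1\big).$$
In the game with capture cost $c-1$, the same $q$ guarantees the gain $G(c)+\frac12\|Kq\|_1$. Therefore
$$\|Kq\|_1\le2G(c-1)\le r^{N-o(N)}.$$

Fix an open interval $I'$ with closure in $(-1,1)$. On $LI'$ we have $|q|=1$. For large $c$, $|\ell|$ is bounded there by a constant less than $1$, so $|u|$ is bounded below and $\operatorname{sgn}u=-y$. Applying Lemma 4 to $q$ and to $u$ shows that
$$\text{each player has at least }(\omega(I')-o(1))N\text{ switching points in }LI'.\tag{12}$$

Since $N_D\le N_A$, it remains to prove that $\limsup N_A/N\le1$. Both counts and both weak limits then follow from (12), because $x/L$ and $z/L$ agree with the rescalings in the theorem up to a factor tending to $1$.

**Step 2: Growth of the attacker's incentive.** Let $F=Ku/V=\sum_jF_jh_j$. This entire function vanishes at the attacker's switching points, and $\|F\|_1=1$. By (3), (4) and Theorem 1,
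$$|F_j|\le\min\{1,\ e^{o(N)}(1+j)r^{j-N}\},\tag{13}$$
uniformly in $j$.

Put $U_c(\zeta)=N^{-1}\log|F(L\zeta)|$ and $\Omega=\{g<\log(1/r)\}$. The set $\Omega$ is the interior of an ellipse, and $\Omega\cap\mathbb R=(-1/\rho,1/\rho)$. The subharmonic functions $U_c$ have three properties.

(a) *They are locally uniformly bounded above on $\mathbb C$.* Indeed, $|K(x+i\xi,z)|=K(x,z)e^{\xi^2/(2\eta)}$, so $|F(x+i\xi)|\le CV^{-1}e^{\xi^2/(2\eta)}$.

(b) *$U_c\le\Gamma+o(1)$ locally uniformly on $\Omega$.* By (7), $|h_j(L\zeta)|\le e^{N\Gamma(\zeta)+(j-N)g(\zeta)}$. The Hermite series therefore converges locally uniformly on $L\Omega$ and represents $F$ there. By (13),
$$|F(L\zeta)|\le e^{N\Gamma(\zeta)}\Big(N+1+e^{o(N)}\sum_{j>N}(1+j)\big(re^{g(\zeta)}\big)^{j-N}\Big)\le e^{N\Gamma(\zeta)+o(N)}.$$

(c) *For each $\varepsilon>0$, $\max_{[-1-\varepsilon,1+\varepsilon]}U_c\ge-o(1)$.* By (3) and (13), the terms with $j>(1+\varepsilon)N$ have total $L^1$ norm $o(1)$. Since $\sqrt{1+\varepsilon}<1+\varepsilon$, (8) shows that the sum of the other terms has mass $o(1)$ outside $[-(1+\varepsilon)L,(1+\varepsilon)L]$. Thus $|F|$ has mass $1-o(1)$ on this interval.

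**Step 3: The upper bound.** We use the following compactness theorem [18, Theorem 4.1.9]. Suppose a sequence of subharmonic functions on $\mathbb C$ is locally uniformly bounded above and does not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $U$. Along this subsequence, the upper limit of the maxima on any compact set is at most the maximum of $U$ on that set.

By (a) and (c), every sequence $c\to\infty$ has a subsequence along which $U_c$ has such a limit $U$. By (c) and upper semicontinuity, $U(\zeta_0)\ge0$ for some $\zeta_0\in[-1,1]$.

The zero-counting measures of $F(L\,\cdot)$, divided by $N$, equal $\Delta U_c/2\pi$. They therefore converge vaguely to $\chi=\Delta U/2\pi$. By (12), $\chi(I)\ge\omega(I)$ for every compact interval $I\subset(-1,1)$. Hence $\chi\ge\omega=\Delta\Gamma/2\pi$, and $U-\Gamma$ is subharmonic.

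By (b), $U-\Gamma\le0$ almost everywhere on $\Omega$, and so everywhere on $\Omega$ by the sub-mean inequality. It is nonnegative at the interior point $\zeta_0$. The maximum principle forces $U=\Gamma$ on $\Omega$, so $\chi=\omega$ on $\Omega$.

Upper semicontinuity now gives $U(\pm1/\rho)\ge\Gamma(\pm1/\rho)>-\infty$. An atom of $\chi$ would make $U$ equal to $-\infty$ at that point, so there are no atoms at $\pm1/\rho$. Thus $\chi([-1/\rho,1/\rho])=1$.

By (2), every switching point of the attacker satisfies $|x|/L\le1/\rho+o(1)$. Along the subsequence, therefore,
$$\limsup\frac{N_A}N\le\inf_{\varepsilon>0}\chi\big([-1/\rho-\varepsilon,\,1/\rho+\varepsilon]\big)=1 .$$
The original sequence was arbitrary, so the proof is complete. ∎

### F. Proof of Corollary 1

The rate of $G$ follows from Theorem 1.

*Public samples.* Let $\hat\ell$ be the conditional mean of $\ell$ given the $n$ samples. The strategy $q=\operatorname{sgn}(\hat\ell)\,\mathbb I\{|\hat\ell|>1\}$ guarantees $J\ge\mathbb E(|\hat\ell|-1)_+$. The defender holds the attacker to this amount by playing $\hat\ell$ truncated to $[-1,1]$. Hence
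$$G_n^{\rm pub}=\frac c2\,\mathbb E(|\hat\ell|-1)_+ .$$
The posterior mean of $p$ is Gaussian with variance $\tau^2/(1+\nu^2/(n\tau^2))$. The Gaussian tail estimate gives
$$\mathcal R(G_n^{\rm pub})=1+\frac{\nu^2}{n\tau^2}=1+\frac{\eta^2}{n(1-\eta^2)}.$$
The comparisons for $n=3$ and $n=4$ follow from the power series.

*Nondecreasing strategies.* For $n=1$ the strategy $q$ above is nondecreasing, so $G^{\rm mon}\ge G_1^{\rm pub}$.

For the converse, let $c$ be large and take $y=\operatorname{sgn}(z-z_0)$, with $z_0$ chosen so that $\mathbb Ey=\mathbb E\ell$. Then $z_0\to0$. With $\Phi$ the standard normal distribution function, put
$$H(x)=\mathbb E[\ell-y\mid x]=\ell(\rho x)+1-2\Phi\Big(\frac{\rho x-z_0}{\sqrt\eta}\Big).$$
Since $H''$ has exactly one zero, $H$ has at most three.

Fix $\varepsilon\in(0,1)$ and let $X=(1-\varepsilon)L/\rho$. Then $H(\pm X)\to\mp\varepsilon$, while $H(\pm\infty)=\pm\infty$. For large $c$, the zeros of $H$ therefore satisfy $x_1<-X<x_2<X<x_3$, and its successive signs are $-,+,-,+$.

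Because $\mathbb EH=0$, the function $\Psi(t)=\mathbb E[H(x)\,\mathbb I\{x>t\}]$ vanishes at $\pm\infty$. Its maximum is attained at $x_1$ or $x_3$, and $\Psi(x_1)=-\mathbb E[H(x)\,\mathbb I\{x<x_1\}]$. For every nondecreasing $q$,
$$J(q,y)=\int\Psi\,dq\le2\max\Psi\le2\,\mathbb E\big[|H(x)|\,\mathbb I\{|x|>X\}\big]\le e^{-\eta X^2/2+o(N)}.$$
Since $\eta L^2/2\sim c^2/(2R^2\tau^2)$, letting $\varepsilon\to0$ gives $\mathcal R(G^{\rm mon})=1/\rho^2=\mathcal R(G_1^{\rm pub})$. ∎
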